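# Geometry-Aware Domain Adaptation without Target Labels: The Exact Trade-off between Transferability and Discriminability

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware models for Unsupervised Domain Adaptation (UDA) use the nuclear norm to make class subspaces orthogonal and to align them across domains. Their theory finds the two goals compatible, but it uses the true target labels. We determine what is possible when these labels must be inferred. The target domain is turned by an unknown angle of at most $\theta$ and then perturbed arbitrarily. The transferability $\mathcal T$ of a representation is the best constant, over all learners, in the bound "target error $\le$ perturbation$/\mathcal T$". Its discriminability $\mathcal D$ is its normalized squared nuclear norm. For $k\to\infty$ balanced classes on subspaces of bounded dimension, we prove
$$\mathcal T+\sin\big(\min\{2\theta,\pi/2\}\big)\,\mathcal D\le 1+o(1),$$
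and we show that every point of this line is attained. For $\theta>0$, every representation on the line has a flat spectrum apart from a few large singular values. Finally, we construct representations on which a polynomial-time learner attains the optimal bound, up to a vanishing additive term, against adversarial perturbations.

## 1 Introduction

UDA asks for a classifier on an unlabeled target domain, given labeled data from a shifted source domain. A representation for this task should separate the classes (discriminability) and let the labels be carried across the shift (transferability). Chen et al. (2019) observed that the two abilities compete in practice. They found that transferability resides in the few largest singular values of the feature matrix, while discriminability depends on the others.

Luo et al. (2021) studied this question through subspace geometry. Their model GET combines two nuclear-norm objectives, class orthogonality and domain coherence. They showed that, when the ratio of the weights is at most $1+\sqrt2$, the optimum is reached by classes that are both orthogonal and aligned. Luo et al. (2024) developed this into a theory in which the two abilities can be maximized together.

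Both analyses group the target samples by their true labels, and this hides a difficulty. Orthogonal classes are interchangeable, so their geometry does not reveal which target cluster belongs to which label. Such a geometry is easy to align, but it can be aligned wrongly. What UDA needs to know is how much orthogonality must be given up for the alignment to be correct.

We answer this question with the exact constant. Our contributions are the following.

- We give an exact formula for the best target-error bound that any learner can guarantee on a given representation (Theorem 3.2).
- We prove the linear trade-off above and show that all of it is attained (Theorems 3.3 and 3.7). The trade-off is present at every positive domain gap.
- We prove that every optimal representation has a spiked spectrum, of the kind observed by Chen et al. (2019) (Theorem 3.4).
- We give a polynomial-time learner that reaches the trade-off on our representations, although the rotation and the correspondence are unknown and the perturbation is adversarial (Theorem 3.10).

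## 2 Related Work

### 2.1 Unsupervised Domain Adaptation

Target error can be bounded in terms of Wasserstein distances between domains (Redko et al., 2017). Matching the marginal distributions does not by itself ensure a small error (Ben-David et al., 2010; Zhao et al., 2019). Zhou et al. (2026) show that optimal coding-rate geometry can survive a reversal of the labels. The observation that unlabeled data determine a mixture at best up to a permutation of its components is classical (Castelli and Cover, 1995). We quantify this ambiguity for each representation, and then optimize over representations at a given discriminability.

### 2.2 Class-Specific Learning

The orthogonality loss is due to Qiu and Sapiro (2015), and Lezama et al. (2018) brought it to deep networks. Recovering a rotation and a correspondence together is the Procrustes–Wasserstein problem (Grave et al., 2019). Statistical guarantees (Even et al., 2024) and polynomial-time guarantees (Niu et al., 2026) are known for Gaussian point clouds with Gaussian noise. In our setting the cloud is designed and the noise is adversarial. The quantity in Theorem 3.2 is a Euclidean analogue of robust self-ordering of graphs (Goldreich and Wigderson, 2022).

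Our proofs borrow several tools: Le Cam's two-point method, the Plotkin and Johnson arguments of coding theory, polynomial designs (Nisan and Wigderson, 1994), random quantum expanders (Hastings, 2007), eigenspace enumeration (Kolla, 2010; Arora et al., 2010), and a weighted Cauchy–Schwarz inequality from Renner (2005).

## 3 Proposed Method

A *representation* is a matrix $Z=[Z_1,\dots,Z_k]\in\mathbb R^{d\times n}$ with unit columns $z_a$ and labels $y_a\in[k]$, where $k\ge2$. The classes have equal size, each $Z_i$ has rank at most $r$, and the columns of each class come in pairs $\pm z$. The last convention reflects that subspace geometry ignores signs. Classes are *congruent* if they are isometric copies of one another.

Put $K=kr$. We write $\mathbb E_a$ for the average over $a\in[n]$, $\|\cdot\|_*$ for the nuclear norm, and $|\cdot|$ for the Euclidean norm. A *contraction* has spectral norm at most 1. For a permutation $\pi$ of $[n]$, let $h(\pi)=\mathbb E_a1[y_{\pi a}\ne y_a]$. Asymptotic notation refers to $k\to\infty$ with $r$ fixed, uniformly in $n$, $d$ and $Z$.

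### 3.1 Motivation

We measure *discriminability* by
$$\mathcal D(Z)=\frac{\|Z\|_*^2}{nK}\in(0,1].$$
This is a normalization of the class orthogonality loss $\mathcal L_{CO}=\sum_i\|Z_i\|_*-\|Z\|_*$. Indeed, if each $Z_iZ_i^\top$ is a multiple of a rank-$r$ projector, then $\sqrt{\mathcal D}=1-\mathcal L_{CO}/\sqrt{nK}$.

For a *domain gap* $\theta\in[0,\pi]$, let $\mathcal U_\theta$ be the set of orthogonal matrices that turn no vector by more than $\theta$. Put
$$\phi=\min\{2\theta,\pi/2\},\qquad \omega=\sin\phi .$$
A *target* is an arbitrary matrix $X\in\mathbb R^{d\times n}$ with hidden, balanced labels $y^t$. Its *conditional shift* is
$$\Delta=\min\big\{\mathbb E_a|x_a-Uz_{\pi a}|^2:\ U\in\mathcal U_\theta,\ y_{\pi a}=y_a^t\text{ for all }a\big\}.$$
This is the mean class-wise squared Wasserstein distance that remains after the best admissible alignment.

A *learner* knows $Z$, $y$, $\theta$ and $X$, and outputs a distribution $p_a$ on $[k]$ for each $a$. It is not told how the target samples are clustered. Its error is $\mathrm{err}=\mathbb E_a[1-p_a(y_a^t)]$. The *transferability* $\mathcal T_\theta(Z)$ is the supremum of all $\tau$ for which some learner satisfies
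$$\tau\cdot\mathrm{err}\le\Delta\quad\text{on every target.}$$

For example, take the orthogonal classes $\{\pm e_1\}$ and $\{\pm e_2\}$. Rotations by $45^\circ$ and $-45^\circ$ produce the same unlabeled target with opposite labels. Both labelings can be aligned perfectly with the source, so $\mathcal T_{\pi/4}=0$.

### 3.2 Label-Free Geometry-Aware Transfer

#### 3.2.1 Transferability

We start with a principle for building learners. A *hypothesis* assigns a vector $w_a$ and a label $\ell_a$ to each index $a$.

**Lemma 3.1.** *Suppose that any two members of a compact family of hypotheses, equal or not, satisfy*
$$1-\mathbb E_a\langle w_a,w_a'\rangle\ge\tau\,\mathbb E_a1[\ell_a\ne\ell_a'].$$
*Then for any vectors $x_a$ there are distributions $p_a$ such that every hypothesis satisfies*
$$\tau\,\mathbb E_a[1-p_a(\ell_a)]\le\mathbb E_a\big[|x_a|^2+1-2\langle x_a,w_a\rangle\big].$$

*Proof.* For each labeling, keep one hypothesis that minimizes the right side. This leaves finitely many. Take any distribution on them. Let $p_a$ be the law of $\ell_a$, and let $\bar w_a$ be the mean of $w_a$. Since $|x_a|^2-2\langle x_a,\bar w_a\rangle\ge-|\bar w_a|^2$, the mean of the right side is at least $1-\mathbb E\,\mathbb E_a\langle w_a,w_a'\rangle$, for two independent draws. By assumption this is at least $\tau\,\mathbb E_a\mathbb P(\ell_a\ne\ell'_a)$, which is the mean of the left side. Von Neumann's minimax theorem now gives a single $p$ that works for all hypotheses. ∎

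**Theorem 3.2 (Transferability).** *For every representation and every $\theta$,*
$$\mathcal T_\theta(Z)=\min_{U,U'\in\mathcal U_\theta,\ h(\pi)>0}\ \frac{1-\mathbb E_a\langle Uz_a,U'z_{\pi a}\rangle}{h(\pi)}.\tag{1}$$

*Proof.* For "$\ge$", apply Lemma 3.1 to the hypotheses $w_a=Uz_{\pi a}$, $\ell_a=y_{\pi a}$.

For "$\le$", take $x_a=(Uz_a+U'z_{\pi a})/2$. Under each of the labelings $(y_a)$ and $(y_{\pi a})$, the shift $\Delta$ is at most half the numerator in (1). Any learner has error at least $h(\pi)/2$ on one of them. ∎

For unrestricted rotations, the formula becomes $\min_\pi\big(1-\|\mathbb E_az_{\pi a}z_a^\top\|_*\big)/h(\pi)$. Thus transferability is a nuclear-norm gap between the source and its own relabelings.

#### 3.2.2 Trade-off

**Theorem 3.3 (Trade-off).** *For every representation and every $\theta$:*

**(i)** *$\mathcal T_\theta(Z)+\omega\,\mathcal D(Z)\le1+o(1)$. If the classes are congruent, the term $o(1)$ can be replaced by $2/(k-1)$, for all $k$ and $r$.*

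**(ii)** *Every learner has error at least $\frac12-o(1)$ on some target with $\Delta\le\frac12(1-\omega\mathcal D)+o(1)$.*

*Proof.* **Grouping.** Write $Z_i=O_iF_i$, where $O_i\in\mathbb R^{d\times r}$ has orthonormal columns. The columns of $F_i$ define a probability measure on the unit sphere of $\mathbb R^r$. The space of such measures is compact in the 2-Wasserstein distance. We can therefore split the classes into $g=o(k)$ groups of diameter at most $\varepsilon=o(1)$.

Replace each $F_i$ by an optimally reordered copy of the first member of its group. This gives a representation $Z'$ such that $\|Z-Z'\|_F\le\varepsilon\sqrt n$ and $Z-Z'$ has rank at most $K$. Both $\mathcal D$ and each numerator in (1) change by at most $2\varepsilon$. For congruent classes take $g=1$ and $\varepsilon=0$.

From now on $F_i$ refers to $Z'$. Put
$$B_i=O_i\big(\tfrac KnF_iF_i^\top\big)^{1/2},\qquad B=[B_1,\dots,B_k],\qquad S=(B^\top B)^{1/2}.$$
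Since $BB^\top=\frac KnZ'Z'^\top$, we have $\operatorname{tr}S=K\sqrt{\mathcal D(Z')}$. Viewed as a matrix of $r\times r$ blocks, $S$ has block rows of squared Frobenius norm $\|B_i\|_F^2=r$.

**Relabeling.** Choose a matching $i\leftrightarrow i'$ within the groups, leaving $u$ classes unmatched, and choose signs with $\epsilon_{i'}=-\epsilon_i$. For an unmatched class put $i'=i$ and $\epsilon_i=1$. Let $\Gamma$ be the orthogonal matrix whose nonzero blocks are $\Gamma_{ii'}=\epsilon_iI_r$. Then $\Gamma=J+E$, where $J$ is skew-symmetric and $E$ projects onto the unmatched blocks.

Let $\pi$ send the column $O_{i'}f$ to the column $\epsilon_iO_if$. Then
$$h(\pi)=1-u/k,\qquad \mathbb E_az'_{\pi a}z_a'^\top=B\Gamma B^\top/K .$$
The polar factor $W$ of $BJB^\top$ is a skew-symmetric partial isometry. Hence $U=e^{\phi W/2}$ and $U'=e^{-\phi W/2}$ belong to $\mathcal U_\theta$. The matrix $U'^\top U$ has a positive semidefinite symmetric part, and its skew part is $\omega W$. Therefore
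$$\langle U'^\top U,B\Gamma B^\top\rangle\ge\omega\|BJB^\top\|_*=\omega\|SJS\|_*.$$
Returning to $Z$ and using (1), we get
$$\Big(1-\frac uk\Big)\mathcal T_\theta(Z)\le1-\mathbb E_a\langle Uz_a,U'z_{\pi a}\rangle\le1+2\varepsilon-\frac\omega K\|SJS\|_*.\tag{2}$$

**Averaging.** Take a uniformly random maximum matching in each group, with an independent uniform sign for each pair. Then $u\le g$. Let $T\succeq0$ have block rows of squared Frobenius norm at most $r$. We claim that
$$\mathbb E\operatorname{tr}(TJTJ^\top)=\mathbb E\sum_i\big[\operatorname{tr}(T_{ii}T_{i'i'})-\operatorname{tr}(T_{ii'}^2)\big]\ge\frac{(\operatorname{tr}T)^2}{K}-gr.\tag{3}$$

The equality follows by averaging over the signs. The bracket vanishes if $i'=i$. Otherwise it equals $\frac12\operatorname{tr}(TJ_0TJ_0^\top)\ge0$, where $J_0$ is the part of $J$ belonging to that pair. In a group $I$, each pair is matched with probability at least $1/|I|$. So the group contributes at least
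$$\frac1{|I|}\Big(\Big\|\sum_{i\in I}T_{ii}\Big\|_F^2-\sum_{i,l\in I}\|T_{il}\|_F^2\Big)\ge\frac{(\sum_{i\in I}\operatorname{tr}T_{ii})^2}{|I|\,r}-r.$$
Summing over the groups and applying Cauchy–Schwarz gives (3).

Take $T=S$. Since $\|SJS\|_*\ge\operatorname{tr}(SJSJ^\top)$, some signed matching makes the right side of (2) at most $1-\omega\mathcal D(Z)+4\varepsilon+g/k$. This proves (i). The midpoint target from the proof of Theorem 3.2 gives (ii). ∎

Part (ii) shows that the obstruction involves half of all target samples. It therefore persists if a vanishing additive term is allowed in the error bound.

#### 3.2.3 Spectral Structure

We next describe the representations that reach the bound.

**Theorem 3.4 (Spectrum).** *Fix $\theta>0$, and consider representations with $\mathcal T_\theta+\omega\mathcal D\to1$ as $k\to\infty$. Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $\sqrt{K/n}\,Z$, padded with zeros if necessary. Then*
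$$\frac1K\sum_i\big|\sigma_i-\sqrt{\mathcal D}\big|\to0.$$
*Consequently, some $o(k)$ leading singular values carry a fraction $1-\mathcal D+o(1)$ of $\|Z\|_F^2$.*

*Proof.* We keep the preceding notation. Singular values are 1-Lipschitz in the Frobenius norm, so it suffices to treat the eigenvalues of $S$. By (2) and $\operatorname{tr}(SES)=ur$, every signed matching within the groups satisfies
$$\|S\Gamma S\|_*\le K\mathcal D+o(k)+O(u).\tag{4}$$

**Step 1: $S$ almost commutes with its random relabeling.** Let $\Gamma$ be random as in (3). Put $S'=\Gamma S\Gamma^\top$ and $M=SS'$. Then $\|M\|_*=\|S\Gamma S\|_*$ and $\operatorname{tr}M\ge\operatorname{tr}(SJSJ^\top)$. Hence (3) and (4) give $\mathbb E(\|M\|_*-\operatorname{tr}M)=o(k)$.

Let $W$ be the polar factor of $M-M^\top=[S,S']$. Testing $M$ against the contractions $\cos t\,I+\sin t\,W$ yields
$$\|M\|_*^2\ge(\operatorname{tr}M)^2+\tfrac14\|[S,S']\|_*^2.$$
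Thus $\mathbb E\|[S,S']\|_*=o(k)$. For $G=(I+S)^{-1}$ and $G'=\Gamma G\Gamma^\top$ we have $[G,G']=GG'[S,S']G'G$. It follows that $\mathbb E\|[G,G']\|_F^2=o(k)$.

**Step 2: $G$ is almost block diagonal.** Let $G^o$ be $G$ with its diagonal blocks set to zero. It is a contraction. We have
$$[G,G']_{ij}=\sum_l\big(\epsilon_l\epsilon_jG_{il}G_{l'j'}-\epsilon_i\epsilon_lG_{i'l'}G_{lj}\big).$$
If $i,j,l$ lie in three distinct pairs, the coefficient of $\epsilon_l\epsilon_j$ is $G_{il}G_{l'j'}-G_{il'}G_{lj'}$. Distinct sign monomials are orthonormal. After renaming $j'$ as $j$, we obtain
$$\mathbb E\|[G,G']\|_F^2\ge\mathbb E\sum_{\{l,l'\}}\sum_{i,j}\|G^o_{il}G^o_{l'j}-G^o_{il'}G^o_{lj}\|_F^2,$$
where $i,j,l$ are restricted to distinct pairs. Without the restriction on $i,j$, the right side is the middle expression in (3) for $T=(G^o)^2$.

To bound the omitted terms, put $w_{il}=\|G^o_{il}\|_F^2$. This symmetric array has row sums at most $r$. The omitted terms total at most $2\sum w_{il}w_{jl'}$, summed over matched $l$ and omitted $(i,j)$.

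- Terms with $i$ or $j$ unmatched contribute $O(g)$.
- Terms with $i$ or $j$ in $\{l,l'\}$ contribute $O(\sum_lw_{ll'})$.
- The remaining terms have $j\in\{i,i'\}$ and contribute at most $2\sum_l\sum_{i\notin\{l,l'\}}w_{il}(w_{il'}+w_{i'l'})$.

If $l$ lies in the group $I$, each value of $l'$ has probability at most $4/|I|$. This remains true conditionally on $i'$ when $l\notin\{i,i'\}$. So the last two contributions have mean $O(g)$. Now (3) gives $\|G^o\|_F^4/K\le o(k)$, that is, $\|G^o\|_F^2=o(k)$.

**Step 3: the bulk is flat.** Fix $L>0$. The truncation $S_L=\min\{S,L\}$ is a Lipschitz function of $G$. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Hence $S_L$ is within $o(\sqrt k)$ of a block diagonal matrix of norm at most $L$.

Refine the groups into $o(k)$ groups within which these diagonal blocks differ by $o(1)$. A maximum matching inside the refined groups has $u=o(k)$ and $\|\Gamma S_L\Gamma^\top-S_L\|_F=o(\sqrt k)$. By (4),
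$$K\mathcal D+o(k)\ge\operatorname{tr}(S\Gamma S\Gamma^\top)\ge\operatorname{tr}(S_L\Gamma S_L\Gamma^\top)=\operatorname{tr}S_L^2-o(k).$$
Also $\operatorname{tr}(S-S_L)\le\operatorname{tr}S^2/L=K/L$. Together these give
$$\tfrac1K\|S_L-\sqrt{\mathcal D}\,I\|_F^2\le 2/L+o(1).$$
Letting $L\to\infty$ proves the first claim. The second follows from $\sum_i\sigma_i^2=K$. ∎

#### 3.2.4 Overall Model

Theorem 3.4 suggests the construction. We keep an orthogonal part and add a low-dimensional *code* that identifies the classes. The code is spread over many singular-value scales, which will make it efficiently decodable.

Let $q$ be the least prime with $q\ge\log\log k$. Identify the *scales* $j\in[q^2]$ with the points of $\mathbb F_q^2$, and put
$$m_j=q^{q^3+12j},\qquad H_j=\mathbb R^{m_j},\qquad H=\bigoplus_jH_j,\qquad m=\dim H=k^{o(1)}.$$
A *type* $s$ is the graph of a polynomial of degree at most 80 over $\mathbb F_q$. For large $k$ there are $Q=q^{81}$ types. Each type contains $q$ scales, two types share at most 80 scales, and each scale lies in $N=q^{80}$ types. Put $\alpha=q^{-10}$. For each $j\in s$, draw a uniformly random projector $P_{sj}$ of rank $\alpha m_j$ on $H_j$.

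Divide the classes as evenly as possible into $Q+1$ parts: one for each type, and one of *generic* classes. Each part holds a fraction between $1/(2Q)$ and $1/Q$. Independently draw isometries $C_i:\mathbb R^r\to H$ as follows.

- For a generic class, $C_i$ is uniformly random.
- For a class of type $s$, $C_i=q^{-1/2}\sum_{j\in s}C_{ij}$, where $C_{ij}$ is a uniformly random isometry into the range of $P_{sj}$.

Let $F$ have $r$ rows and unit columns in opposite pairs, with $FF^\top$ a multiple of $I_r$. One choice is $F=[I_r,-I_r]$. Let $\xi_a\in\mathbb R^K$ be the columns of $I_k\otimes F$, so that $\mathbb E_a\xi_a\xi_a^\top=I/K$. Put $C=[C_1,\dots,C_k]$ and $c_a=C\xi_a$. Given a desired discriminability $D\in[0,1]$, define
$$z_a=b\,\xi_a+\beta\,c_a\in\mathbb R^d=\mathbb R^K\oplus H,\qquad b=\sqrt D,\quad\beta=\sqrt{1-D}.\tag{5}$$

Write $c^j$ for the component of $c$ in $H_j$, and $1_s$ for the indicator that a sample has type $s$. Write $A_0$ for the traceless part of a matrix $A$ on $H$, and put $\eta=1/(4Qm)$.

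**Lemma 3.5.** *With probability $1-o(1)$, the following statements hold.*

**(i)** *For every $j$, $\frac1N\sum_{s\ni j}P_{sj}\preceq2\alpha I$. With $G_{sj}=P_{sj}-\alpha I$, every matrix $Y$ on $H_j$ satisfies*
$$\frac1N\sum_{s\ni j}\langle Y,G_{sj}YG_{sj}\rangle\le\frac{(\operatorname{tr}Y)^2}{m_j}+\frac{q^{-34}}2\|Y\|_F^2.$$

**(ii)** *$\mathbb E_a[1_sc^jc^{j\top}]\preceq P_{sj}/(2N\alpha m_j)$ for $j\in s$, and the sum of these matrices over $s$ is at most $I/m_j$. Also $\eta I\preceq\mathbb E_acc^\top\preceq3I/m_1$.*

**(iii)** *For every $A$, $\ \mathbb E_a\operatorname{dist}^2(Ac_a,\operatorname{range}C_{y_a})\ge\eta\|A_0\|_F^2$.*

**(iv)** *Codes from different classes have inner product at most $1/q$ in absolute value. For every $A$ and $\pi$,*
$$\mathbb E_a\big[\langle Ac_a,c_{\pi a}\rangle^2\,1[y_{\pi a}\ne y_a]\big]\le\eta q^{-2}\|A\|_F^2.$$

*Proof.* We use the matrix Hoeffding inequality (Tropp, 2012). The average of $\nu$ independent symmetric $p\times p$ contractions deviates from its mean by more than $t$ in spectral norm with probability at most $2pe^{-\nu t^2/32}$.

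Let $P$ be a uniformly random projector of rank $\rho p$ on $\mathbb R^p$, $p\ge2$, and put $G=P-\rho I$. Orthogonal invariance and $\operatorname{tr}G=0$ give
$$\mathbb EG_{ab}G_{cd}=v\big(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}-\tfrac2p\delta_{ab}\delta_{cd}\big),\qquad v=\frac{p\rho(1-\rho)}{p^2+p-2}\le\frac\rho p.$$
Hence
$$\mathbb E\langle Y,GYG\rangle\le\frac\rho p\big((\operatorname{tr}Y)^2+\|Y\|_F^2\big).\tag{6}$$

**(i)** Apply Hoeffding to $P_{sj}$ and to $G_{sj}\otimes G_{sj}$ with $t=q^{-35}$, and use (6). The union bound succeeds because $Nt^2=q^{10}$, while $\log m=O(q^4)$.

Now condition on the projectors. Each part has $k^{1-o(1)}$ classes. So the averages over a part that appear in (ii) and (iii) are within $k^{-1/4}$ of their means, with probability $1-o(1)$. This error is negligible because $m$ and $Q$ are $k^{o(1)}$.

**(ii)** Within type $s$, the mean of $c^jc^{j\top}$ is $P_{sj}/(q\alpha m_j)$. This gives the first bound, and (i) gives the second. By Cauchy–Schwarz, the typed classes contribute at most $\sum_jm_j^{-1}I\preceq2I/m_1$ to $\mathbb E_acc^\top$. Within the generic part, the mean of $cc^\top$ is $I/m$. The last two bounds follow.

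**(iii)** We may assume $A=A_0$. A generic class with projector $R=C_iC_i^\top$ has average squared distance $\frac1r(\|AR\|_F^2-\langle A,RAR\rangle)$. By (6), its mean is at least $\frac1m(1-\frac{r+1}m)\|A\|_F^2$. Apply Hoeffding to these quadratic forms.

**(iv)** A uniform unit vector in $\mathbb R^p$ has inner product exceeding $t$ in absolute value with a fixed unit vector with probability at most $2e^{-pt^2/2}$. Take $t=m_1^{-1/4}$, and note that $\alpha\sqrt{m_1}/\log k\to\infty$. Then a fixed subspace of dimension at most $r$ has all its principal cosines with $\operatorname{range}C_l$ at most $\gamma=rt$, except with probability $k^{-3}$. A union bound gives the first claim.

Fix $A$ with $\|A\|_F=1$. Call an ordered pair $i\ne l$ *bad* if $\operatorname{range}(AC_i)$ and $\operatorname{range}C_l$ have a principal cosine above $\gamma$. Disjoint pairs are independent. So $m^2$ disjoint bad pairs exist with probability at most $(k^2k^{-3})^{m^2}$. If they do not exist, some $2m^2$ classes meet every bad pair. In that case the left side of (iv) is at most $3\gamma^2/m_1+4m^2/k$ for every $\pi$.

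With probability $1-o(1)$ this holds throughout a $\frac12$-net of the Frobenius unit sphere, of size at most $5^{m^2}$. For each $\pi$ the left side is a positive semidefinite quadratic form in $A$, so passing to the whole sphere costs a factor 4. Finally, $\gamma^2\le r^2q^{-q^3/2}$ and $m/m_1\le2q^{12q^2}$. The resulting bound is below $\eta q^{-2}$ for large $k$. ∎

Fix a code with these properties. No contraction can imitate a relabeling of it.

**Lemma 3.6 (Asymmetry).** *For every contraction $A$ on $H$ and every $\pi$,*
$$1-\mathbb E_a\langle Ac_a,c_{\pi a}\rangle\ge(1-3/q)\,h(\pi).$$

*Proof.* Write $h=h(\pi)$. We may assume that the left side is at most $h$. Pointwise,
$$0\le|Ac_a-c_{\pi a}|^2\le2-2\langle Ac_a,c_{\pi a}\rangle.$$
This bounds the squared distance in Lemma 3.5(iii) when $y_{\pi a}=y_a$. For the other indices that squared distance is at most 1. Hence $\eta\|A_0\|_F^2\le3h$.

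Now $A=A_0+tI$ with $|t|\le1$. Lemma 3.5(iv) and Cauchy–Schwarz give
$$\mathbb E_a\big[\langle Ac_a,c_{\pi a}\rangle1[y_{\pi a}\ne y_a]\big]\le(1+\sqrt3)h/q.$$
The indices with $y_{\pi a}=y_a$ contribute nonnegatively to the left side of the claim. ∎

**Theorem 3.7 (Attainability).** *Uniformly in $D\in[0,1]$ and $\theta\in[0,\pi]$, the representation (5) satisfies*
$$\mathcal D(Z)=D+o(1),\qquad\mathcal T_\theta(Z)=1-\omega D+o(1).$$

*Proof.* Extend $C$ by zero to a $d\times d$ matrix. Let $E$ project onto $\mathbb R^K$, and put $R=(C^\top C)^{1/2}$. The polar decomposition is
$$bE+\beta C=OS,\qquad S=(b^2E+\beta^2R^2)^{1/2},$$
with $O$ orthogonal. Since $bK\le\operatorname{tr}S\le bK+\sqrt{mK}$, we get $\mathcal D=D+o(1)$. By Theorem 3.3, only the lower bound on $\mathcal T_\theta$ remains.

Given $U,U',\pi$, put $V=O^\top U'^\top UO$ and $\Gamma=K\,\mathbb E_a\xi_{\pi a}\xi_a^\top$. The matrix $\Gamma$ is a contraction. For symmetric $Y$ define
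$$\mathcal E(Y)=\operatorname{tr}Y^2-\operatorname{tr}(YVY\Gamma^\top).$$
The numerator in (1) equals $\mathcal E(S)/K$.

Let $\sigma$ be the least nonzero eigenvalue of $R$. Lemma 3.5(ii) gives $\sigma^2\ge K\eta\to\infty$. With $\beta_0=(\beta-2/\sigma)_+$, we claim
$$\mathcal E(S)\ge b^2\mathcal E(E)+\beta_0^2\,\mathcal E(R).\tag{7}$$
Both sides are affine in $\Gamma$, and every contraction is a convex combination of orthogonal matrices. So we may assume that $\Gamma$ is orthogonal. In an eigenbasis of $Y$, with eigenvalues $t_i$, we then have
$$8\,\mathcal E(Y)=\sum_{i,l}\big[(t_i+t_l)^2(V_{il}-\Gamma_{il})^2+(t_i-t_l)^2(V_{il}+\Gamma_{il})^2\big].$$

The matrices $S,E,R$ commute. It therefore suffices to show, for any two joint eigenvalues $(t,e,\nu)$ and $(t',e',\nu')$, that
$$(t\pm t')^2\ge b^2(e\pm e')^2+\beta_0^2(\nu\pm\nu')^2.$$
With the plus sign, this follows from the triangle inequality in $\mathbb R^2$. With the minus sign, it is immediate if $e=0$ or $e'=0$, because that triple then vanishes. If $e=e'=1$ and $\nu\ne\nu'$, then $\nu+\nu'\ge\sigma$, and
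$$\frac{|t-t'|}{|\nu-\nu'|}=\frac{\beta^2(\nu+\nu')}{t+t'}\ge\frac{\beta^2(\nu+\nu')}{2+\beta(\nu+\nu')}\ge\beta_0.$$
This proves (7).

If two orthogonal unit vectors are each turned by at most $\theta$, their inner product is at most $\omega$. Since $\mathcal U_\theta$ is invariant under conjugation,
$$\mathcal E(E)/K=1-\mathbb E_a\langle V\xi_a,\xi_{\pi a}\rangle\ge(1-\omega)h(\pi).$$
The vectors $R\xi_a$ are an isometric image of the $c_a$. So Lemma 3.6 gives $\mathcal E(R)/K\ge(1-3/q)h(\pi)$. By (7) and Theorem 3.2,
$$\mathcal T_\theta\ge b^2(1-\omega)+\beta_0^2(1-3/q)=1-\omega D-o(1).\qquad∎$$

Thus the line in Theorem 3.3 is the exact frontier. For each $D$, a single representation is optimal for all domain gaps.

#### 3.2.5 Optimization

The learner from Lemma 3.1 considers all rotations. We now compute, from the unlabeled target, a list of $k^{o(1)}$ alignments that can replace them.

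If $\mathbb E_a|x_a|^2>4$, then $\Delta>1$ and any output is acceptable. So assume $\mathbb E_a|x_a|^2\le4$. Let $H_j'$ be the span of the eigenvectors of $\mathbb E_axx^\top$ with eigenvalue in $(q^{-6}/m_j,\,q^6/m_j]$. These windows are disjoint, and $\dim H_j'\le4q^6m_j$. Let $x^j$ be the component of $x$ in $H'_j$. Let $x^0$ be its component orthogonal to $H'=\bigoplus_jH_j'$.

The candidate types of a sample $x$ are
$$\Lambda(x)=\Big\{s:\sum_{j\in s}|x^j|>9|x|\Big\}.$$
If there are $\ell>0$ of them, summing and applying Cauchy–Schwarz gives $9\ell<\sqrt{\ell q+80\ell^2}$. Hence $|\Lambda(x)|<q$.

For $j\in s$, put $M_{sj}=\mathbb E_a\big[1[s\in\Lambda(x)]\,x^jx^{j\top}\big]$. Then
$$\sum_{s\ni j}M_{sj}\preceq\frac{q^7}{m_j}I,\qquad\sum_{s,j}\operatorname{tr}M_{sj}\le4q.\tag{8}$$
Obtain $M'_{sj}$ from $M_{sj}$ by setting the eigenvalues above $q^{14}/(Nm_j)$ to zero. For $A:H\to\mathbb R^d$, define
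$$\mathcal Q(A)=\sum_s\sum_{j\in s}\operatorname{tr}(A^\top M'_{sj}AP_{sj}).$$
This form uses no target labels, yet it controls all correspondences at once.

**Lemma 3.8.** *For every contraction $A:H\to\mathbb R^d$ and every $\pi$,*
$$|\mathbb E_a\langle x_a,Ac_{\pi a}\rangle|\le\sqrt{\mathcal Q(A)}+O(q^{-1/2}).$$

*Proof.* If the vectors $u_a$ lie in a subspace of dimension $p$ and $\mathbb E_avv^\top\preceq tI$, then Cauchy–Schwarz gives
$$|\mathbb E_a\langle u,v\rangle|\le\big(pt\,\mathbb E_a|u|^2\big)^{1/2}.\tag{9}$$
Write $c=c_{\pi a}$, and let $s$ be its type. We discard four parts of $\mathbb E_a\sum_j\langle x,Ac^j\rangle$.

1. *Generic classes.* They contribute at most $2Q^{-1/2}$.
2. *Wrong scales.* The part of $x$ above window $j$ lies in a space of dimension at most $4q^{-6}m_j$. By (9) and Lemma 3.5(ii), its correlation with $Ac^j$ on typed samples is at most $4q^{-3}$. The part below the window has second moment at most $q^{-6}I/m_j$, while $Ac^j$ lies in dimension at most $m_j$. It contributes at most $q^{-3}$. The total over all scales is at most $5/q$.
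3. *Unlisted types.* Since $|c^j|=q^{-1/2}$ for $j\in s$, the samples with $s\notin\Lambda(x)$ contribute at most $18q^{-1/2}$ to $\mathbb E_a\sum_{j\in s}\langle x^j,Ac^j\rangle$.
4. *Removed eigenspaces.* The eigenspace removed from $M_{sj}$ has dimension at most $q^{-14}Nm_j\operatorname{tr}M_{sj}$. By (9) and Lemma 3.5(ii), the component of $x^j$ in it contributes at most $q^{-2}\operatorname{tr}M_{sj}$ on the remaining samples of type $s$. By (8), the total is at most $4/q$.

Let $\Theta_{sj}$ project onto the complement of the removed eigenspace. What remains is
$$\mathbb E_a\Big[1[s\in\Lambda(x)]\sum_{j\in s}\langle P_{sj}A^\top\Theta_{sj}x^j,\,c^j\rangle\Big].$$
Since $\sum_j|c^j|^2=1$, its square is at most
$$\mathbb E_a\sum_{s'\in\Lambda(x)}\sum_{j\in s'}|P_{s'j}A^\top\Theta_{s'j}x^j|^2=\mathcal Q(A).\qquad∎$$

The expansion property in Lemma 3.5(i) forces $\mathcal Q$ to have nearly low rank, whatever the target is.

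**Lemma 3.9.** *One can compute in polynomial time a set $\mathcal A$ of $k^{o(1)}$ contractions $H\to H'$ with the following property. For every contraction $A':H\to\mathbb R^d$, some $A\in\mathcal A$ satisfies $\mathcal Q(A-A')=O(1/q)$.*

*Proof.* Let $A_j:H_j\to H_j'$ denote the corresponding block of $A$. Then $\mathcal Q(A)=\sum_j\langle A_j,\mathcal K_jA_j\rangle$, where
$$\mathcal K_jY=\alpha\sum_{s\ni j}M'_{sj}Y+\frac{q^{14}}{m_j}\mathcal B_jY,\qquad\mathcal B_jY=\frac1N\sum_{s\ni j}\tilde M_sYG_{sj}.$$
Here $\tilde M_s=q^{-14}Nm_jM'_{sj}$ is a symmetric contraction.

Let $Y_1,\dots,Y_p$ be orthonormal eigenvectors of $\mathcal B_j$ with eigenvalues at least $q^{-17}$. Put
$$\rho=\sum_iY_iY_i^\top,\qquad W_s=\sum_iY_iG_{sj}Y_i^\top,\qquad T_{il}=Y_i^\top\rho^{-1/2}Y_l,$$
with inverses taken on the range of $\rho$. We have $\|\rho^{1/4}\tilde M_s\rho^{1/4}\|_F^2\le\operatorname{tr}\rho=p$. By Cauchy–Schwarz,
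$$p^2q^{-34}\le\Big(\frac1N\sum_s\operatorname{tr}\tilde M_sW_s\Big)^2\le\frac pN\sum_s\|\rho^{-1/4}W_s\rho^{-1/4}\|_F^2=\frac pN\sum_{s,i,l}\langle T_{il},G_{sj}T_{il}G_{sj}\rangle.$$

Moreover, $\sum_{i,l}\|T_{il}\|_F^2=\operatorname{tr}\rho=p$. Bessel's inequality gives
$$\sum_{i,l}(\operatorname{tr}T_{il})^2\le\sum_l\|\rho^{-1/2}Y_l\|_F^2=\operatorname{rank}\rho\le4q^6m_j.$$
Lemma 3.5(i) now yields $pq^{-34}\le4q^6+\frac12pq^{-34}$. Hence $p\le8q^{40}$.

By (8), the first term of $\mathcal K_j$ has norm at most $q^{-3}/m_j$. So $\mathcal K_j$ has at most $8q^{40}$ eigenvalues above $2q^{-3}/m_j$. Let $\mathcal M(A)$ list, over all $j$, the coordinates of $\mathcal K_j^{1/2}A_j$ along these eigenvectors. This linear map has at most $8q^{42}$ coordinates. A contraction has $\|A_j\|_F^2\le m_j$. Therefore, for contractions $A$ and $A'$,
$$\mathcal Q(A-A')\le|\mathcal M(A-A')|^2+8/q,\qquad|\mathcal M(A)|^2\le q^9.$$

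Cover the ball of radius $q^5$ to accuracy $1/q$ by a grid of $\exp(O(q^{42}\log q))=k^{o(1)}$ points. For each grid point $v$, minimize $|\mathcal M(A)-v|$ over contractions $H\to H'$ to accuracy $1/q$. This is a convex problem. Let $\mathcal A$ consist of the solutions. Projecting $A'$ onto $H'$ does not change $\mathcal M(A')$. Hence some $A\in\mathcal A$ has $|\mathcal M(A-A')|\le3/q$. ∎

For $A\in\mathcal A$, define the cost of pairing target sample $a$ with source sample $a'$ by
$$\Phi_A(a,a')=|x_a|^2+1-2b\max_u\langle x_a^0,u\rangle-2\beta\langle x_a,Ac_{a'}\rangle.$$
Here $u$ ranges over the unit vectors within angle $\theta$ of $\xi_{a'}$. The maximum equals $|x_a^0|\cos\big((\angle(x^0_a,\xi_{a'})-\theta)_+\big)$. Put $\tau=b^2(1-\omega)+\beta^2(1-3/q)$.

> **Algorithm 1** Label-free transfer
>
> **Input:** the model (5) with its projectors, the gap $\theta$, and the unlabeled target $X$.
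> **Output:** label distributions $p_a$.
>
> 1. Compute the spaces $H_j'$, the lists $\Lambda(x_a)$ and the form $\mathcal Q$.
> 2. Compute $\mathcal A$ as in Lemma 3.9.
> 3. Find $p$ such that, for all $A\in\mathcal A$ and all $\pi$,
> $$\tau\,\mathbb E_a[1-p_a(y_{\pi a})]\le\mathbb E_a\Phi_A(a,\pi a)+1/k.$$

**Theorem 3.10 (Efficiency).** *Algorithm 1 takes time polynomial in $n$ and $d$. On every target, uniformly in $D$ and $\theta$,*
$$(1-\omega D)\,\mathrm{err}\le\Delta+o(1).$$

*Proof.* For each $A$, Step 3 requires the optimum of an assignment problem to be nonnegative. By assignment duality, this is a linear program of polynomial size.

To see that it is feasible, apply Lemma 3.1 in $\mathbb R^d\oplus H'$ to the observations $(x_a^0,\,x_a-x_a^0)$. Use the hypotheses
$$w_a=(bu_a,\ \beta Ac_{\pi a}),\qquad \ell_a=y_{\pi a},$$
where $A\in\mathcal A$ and $u_a$ is a unit vector within angle $\theta$ of $\xi_{\pi a}$. If two hypotheses give different labels to $a$, then $\langle u_a,u_a'\rangle\le\omega$. Together with Lemma 3.6 for the contraction $A'^\top A$, this verifies the assumption of Lemma 3.1 with our $\tau$. So the program is feasible even without the term $1/k$, which allows for numerical error.

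Let $(U,\pi)$ attain $\Delta$ for the true labels. Since $\dim H'\le4q^6m$, inequality (9) gives
$$|\mathbb E_a\langle x_a-x_a^0,U\xi_{\pi a}\rangle|\le4\sqrt{q^6m/K}=o(1).$$
Choose $A\in\mathcal A$ with $\mathcal Q(A-U|_H)=O(1/q)$. Lemma 3.8, applied to $(A-U|_H)/2$, gives
$$|\mathbb E_a\langle x_a,(A-U)c_{\pi a}\rangle|=O(q^{-1/2}).$$
The vector $U\xi_{\pi a}$ is admissible in the maximum that defines $\Phi_A$. Hence $\mathbb E_a\Phi_A(a,\pi a)\le\Delta+o(1)$. Step 3 and $\tau=1-\omega D-o(1)$ finish the proof. ∎

By Theorem 3.3(ii), no learner of any running time, on any representation with the same discriminability, can improve the coefficient $1-\omega D$ by a fixed amount.

## 4 Model Analysis

**Orthogonal classes.** Suppose the class subspaces are orthogonal, as in the optimum found by Luo et al. (2021), and two classes are congruent. Then $\mathcal T_\theta=1-\omega$ for every $k$. The lower bound in (1) holds term by term, and rotating those two classes into each other attains it. Transferability therefore vanishes once the gap reaches $45^\circ$. This does not contradict their theorem, which concerns alignment under known labels.

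**Hyper-parameters.** Consider maximizing $\mathcal D+\lambda\mathcal T_\theta$ over representations. The limiting optimum is $\max\{1+\lambda(1-\omega),\lambda\}$. Orthogonal classes are asymptotically optimal exactly when $\lambda\omega\le1$. Without target labels, the critical weight thus depends on the domain gap.

**Singular values.** For $\theta\ge45^\circ$, the frontier is $\mathcal T+\mathcal D=1$. By Theorem 3.4, the energy fraction in the few leading singular values then equals the transferability, and the fraction in the flat bulk equals the discriminability, up to $o(1)$. This is the division of roles reported by Chen et al. (2019).

**Principal angles.** By Lemma 3.5(iv), features of different classes in (5) have inner product $o(1)$ for every $D$. Pairwise near-orthogonality is therefore asymptotically free. The cost comes from making all classes orthogonal jointly, which is what the nuclear norm measures.

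**Scope.** The results assume balanced, sign-symmetric classes, and the class dimension is fixed except in the congruent case of Theorem 3.3(i). They concern the representation in which the learner observes the target, and we do not show that network training finds the optimal ones. Algorithm 1 is an asymptotic result: its additive term is $O((\log\log k)^{-1/2})$, and its constants are far from practical.

## 5 Conclusion

We determined the trade-off between transferability and nuclear-norm discriminability when target labels must be inferred from geometry. For many classes it is the straight line $\mathcal T+\omega\mathcal D=1$, whose slope is set by the domain gap. At any positive gap, the representations on this line have a flat spectral bulk, with their remaining energy in a few large singular values. A low-dimensional random code added to orthogonal classes attains every point of the line and can be decoded in polynomial time.
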